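# On the Integrality Gap of the Connected Minimum Sum of Radii Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *connected minimum sum of radii* problem, clients are covered by balls whose centers must be joined by a Steiner tree. Every facility has a *price* per unit of radius, and the tree costs one per unit of length. An and Kao obtained a 5.542-approximation by rounding an LP relaxation over the facilities of price at least $\mu$, at a loss of $5+3/\mu$. We show that the constant 5 cannot be lowered for their algorithm, and that the best possible constant for their relaxation is 3.

We construct instances on which the relaxation loses factors approaching 3 on the radii and 2 on the tree *simultaneously*. We also show that their algorithm has ratio at least $\max\{\mu,5\}$, so its published guarantee is tight. We then give a randomized rounding whose two factors approach 3 and 2 as $\mu$ grows. For arbitrary prices, when facilities cheaper than the guessed root are excluded, the integrality gap lies between 3 and 3.4.

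**Keywords and phrases** connected minimum sum of radii, integrality gap, tight examples, randomized rounding, Steiner trees

## 1 Introduction

The connected minimum sum of radii problem, introduced by An and Kao [2], models a wired core of stations that broadcast to nearby clients. We choose some facilities, give them radii so that every client is covered, and join them by a Steiner tree. Facility $i$ pays its *price* $m_i$ per unit of radius, and the length of the tree is added to the cost. Alt et al. [1] studied a planar relative in which a tour replaces the tree.

Each half of the problem has a familiar LP relaxation. The LP for covering by balls can be rounded within a factor of 3 by tripling disjoint balls, largest first [3, 4]. Stronger methods have recently given an approximation scheme for the unconnected problem [6]. The cut relaxation for Steiner tree can be rounded within a factor of 2 [5].

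An and Kao combine the two into a relaxation $\mathrm{LP}(t,\mu)$, which has a guessed root $t$ and allows only facilities of price at least $\mu$. Their analysis charges the balls and the tree each to the *whole* LP value. The two factors therefore add up, and the loss is $5+3/\mu$. A single ball handles the case of a cheap root, which gives the ratio $\max\{\mu,5+3/\mu\}<5.542$ at $\mu=(5+\sqrt{37})/2$. We know of no published improvement on this ratio and no study of the gap of this relaxation. This paper asks how much of the loss is necessary.

### Our results and techniques

Write $X$ and $Y$ for the radii cost and the tree cost of a fractional solution. By the *integrality gap* we mean the supremum of $\mathsf{OPT}/\min_t \mathrm{LP}(t,m_t)$. The threshold $m_t$ is the largest one that is always valid when $t$ is the cheapest facility of an optimal solution.

▶ **Theorem 1.** *Let $m>2$ and $\gamma\ge 3/(m-2)$ be rational, and let $\varepsilon>0$. There is an instance with all prices equal to $m$ in which, for every root $t$ and every $\mu\le m$, some feasible solution of $\mathrm{LP}(t,\mu)$ satisfies*
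$$\mathsf{OPT}\ge(1-\varepsilon)(3X+2Y)\qquad\text{and}\qquad |Y/X-\gamma|\le\varepsilon .$$
*In particular, the integrality gap for uniform price $m>2$ is at least $3m/(m+1)$. For uniform price $m\in[1,2]$ it is exactly $m$.*

Thus a guarantee $\alpha X+\beta Y$ that holds for all large prices needs both $\alpha\ge3$ and $\beta\ge2$. Neither factor can be traded for the other.

The instance is a necklace. Each bead is a set system with distances 1 and 3, a standard device in facility location (see, e.g., [7]). One bead already gives the factor 3 on the radii, which we regard as folklore. The necklace also forces the factor 2, although large balls may now replace parts of the tree.

Our second lower bound concerns the algorithm of [2].

▶ **Theorem 2.** *For every threshold $\mu\ge1$, the approximation ratio of the An–Kao algorithm is at least $\max\{\mu,5\}$. This holds for every choice of optimal LP solutions, tie-breaking rule and Steiner tree subroutine. For $\mu=(5+\sqrt{37})/2$ the ratio is therefore exactly $\mu$.*

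The factors 3 and 2 really do add up for that algorithm. The next theorem shows that this can be avoided, and that Theorem 1 is asymptotically tight in both factors. Let $H_h=1+\frac12+\dots+\frac1h$.

▶ **Theorem 3.** *Fix an integer $h\ge1$, and let $\theta=2+\frac1{2h}$ and $\kappa=3\theta+H_h$. A randomized polynomial-time algorithm rounds any feasible solution of $\mathrm{LP}(t,\mu)$, $\mu>0$, to a solution of expected cost at most*
$$(3+\kappa/\mu)\,X+\theta\,Y .$$
*If $\mu=m_t$ and $h=4$, the cheaper of this solution and a single ball at $t$ has expected cost at most $3.4\,(X+Y)$.*

Trying every root gives a 3.4-approximation in expectation. Taking also $h=2$ in Theorem 3, and $m\to\infty$ in Theorem 1, we obtain the following.

▶ **Corollary 4.** *For every $\mu>0$, the integrality gap over instances with all prices at least $\mu$ is at least $3$ and at most $\min\{3.4,\ 3+8.25/\mu\}$.*

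We do not determine the exact gap for unrestricted prices. Our lower bounds concern the relaxation and the algorithm, and are not hardness results.

Our rounding keeps the largest-first tripling of [3, 4] and the proxy clients of [2]. It connects the facilities by greedy stars, as in [8, 9], and its analysis uses moats, as in [5]. The new ingredient is a random selection rule that opens each ball with probability at most its LP value, so that the balls are charged to $X$ alone. The difficulty is that a client left uncovered by the large balls may have very little connectivity in the LP. Its moat must then be given a large weight. A supermartingale argument shows that the expected weight at each point of each edge is still at most one.

### Organization of this paper

Section 2 recalls the problem and the relaxation. Section 3 describes the rounding algorithm, and Section 4 proves Theorem 3. Section 5 gives the constructions for Theorems 1 and 2.

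## 2 Preliminaries

An instance consists of facilities $F$, clients $D\ne\emptyset$, a metric $d$ on $V=F\cup D$, and rational prices $m_i$ for $i\in F$. A point may be both a facility and a client. A solution opens a set $S\subseteq F$ with radii $\rho_i$ covering all clients, and chooses a tree $T$ in $V$ that contains $S$. Its cost is $\sum_{i\in S}m_i\rho_i+d(T)$. We assume that prices are positive, since otherwise $\mathsf{OPT}=0$.

Let $F_\mu=\{i\in F: m_i\ge\mu\}$. A *ball* is a pair $b=(i_b,r_b)$ with $i_b\in F_\mu$ and $r_b\in\{d(i_b,j):j\in D\}$. We write $j\in b$ if $d(i_b,j)\le r_b$, and $\delta(U)$ for the set of edges with exactly one end in $U$. The relaxation $\mathrm{LP}(t,\mu)$ of [2] is

$$
\begin{aligned}
\text{minimize}\quad&\sum_b m_{i_b}r_bx_b+\sum_e d_ey_e\\
\text{subject to}\quad&\sum_{i\in F_\mu}z_{ij}\ge1&&\forall j\in D,\\
&\sum_{b\ni j:\ i_b=i}x_b\ge z_{ij}&&\forall i\in F_\mu,\ j\in D,\\
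&y(\delta(U))\ge\sum_{i\in F_\mu\cap U}z_{ij}&&\forall j\in D,\ U\subseteq V\setminus\{t\},\\
&x,y,z\ge0 .
\end{aligned}\tag{1}
$$

It can be solved in polynomial time. Its value is at most $\mathsf{OPT}$ if $t$ is the cheapest open facility of an optimal solution and $\mu\le m_t$ [2]. The variables $z$ can be eliminated.

▶ **Observation 5.** *For $x,y\ge0$ the following are equivalent.*

*(a) Some $z$ makes $(x,y,z)$ feasible for (1).*

*(b) Each client, separately, can send one unit of flow to $t$ as follows. The flow first jumps to centers of balls containing the client, at most $x_b$ units through ball $b$. It then follows edges with capacities $y$.*

*(c) For all $j\in D$ and $U\subseteq V\setminus\{t\}$,*
$$y(\delta(U))+\sum_{b\ni j:\ i_b\notin U}x_b\ \ge\ 1.\tag{2}$$

**Proof.** Under (a), the left side of (2) is at least $\sum_{i\in U}z_{ij}+\sum_{i\notin U}z_{ij}\ge1$. The max-flow min-cut theorem shows that (c) implies (b). Given (b), let $z_{ij}$ be the amount that jumps from $j$ to $i$. This gives (a). ◀

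### Notations

For a feasible pair $(x,y)$, let
$$X=\sum_b m_{i_b}r_bx_b,\qquad Y=\sum_e d_ey_e,\qquad Z=\sum_b r_bx_b\le X/\mu .$$
With $h$ and $\theta$ as in Theorem 3, let $\sigma=(2h+2)/(4h+1)<1$. Then
$$\theta\sigma=1+1/h\qquad\text{and}\qquad\theta(2-\sigma)=3.\tag{3}$$
A maximum over the empty set is $0$.

## 3 Rounding Algorithm

Fix a feasible pair $(x,y)$, not necessarily optimal. The algorithm first opens facilities and then connects them.

### Opening facilities

List the balls in the support of $x$ as $b_1,\dots,b_L$, in nonincreasing order of radius. The *residual demand* of client $j$ after $\ell$ balls is
$$q_j^\ell=1-\sum_{k\le\ell:\ j\in b_k}x_{b_k}.$$
These numbers do not depend on any random choice. Algorithm 1 maintains the set $A_\ell$ of clients that are uncovered after step $\ell$.

> **Algorithm 1** Selecting balls and their proxies.
>
> 1. Set $A_0=D$.
> 2. For $\ell=1,\dots,L$, let $b=b_\ell$ and set $A_\ell=A_{\ell-1}$. If $b$ contains a client of $A_{\ell-1}$, do the following.
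>    - Let the *proxy* $\pi_b$ be such a client $j$ with the smallest $q_j^{\ell-1}$.
>    - With probability $\min\{1,\,x_b/q_{\pi_b}^{\ell-1}\}$, *select* $b$: open $i_b$ with radius $3r_b$, and delete from $A_\ell$ all clients within distance $3r_b$ of $i_b$.

The next observation shows that the probabilities are well defined.

▶ **Observation 6.** *If $j\in A_\ell$, then $q_j^\ell>0$.*

**Proof.** We use induction on $\ell$. The residual demand changes at step $\ell$ only if $j\in b=b_\ell$. In that case $b$ was not selected, so $x_b<q^{\ell-1}_{\pi_b}\le q_j^{\ell-1}$. ◀

A proxy is uncovered when its ball is considered, which gives the following.

▶ **Observation 7.** *If ball $a$ is selected after ball $b$, then $d(\pi_a,i_b)>3r_b$.*

### Connecting the opened facilities

For every selected ball $a$, buy the edge $i_a\pi_a$ and form the *cluster* $\{a\}$. The *sites* of a cluster are the centers and proxies of its balls. For $k\ge2$, a *$k$-star* joins a vertex of $V$ to one site in each of $k$ different clusters. The vertex may itself be one of these sites.

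Let a time $\tau$ increase from $0$. Whenever some $k$-star has length at most $(k-1)\theta\tau$, buy it and merge its clusters. Eventually one cluster remains. Let $T$ be a spanning tree of the bought edges. This takes polynomial time, since for each vertex and each $k$ only the $k$ nearest clusters matter.

Let $\mathcal P_\tau$ be the set of clusters after all merges at times up to and including $\tau$.

▶ **Lemma 8.** *Every $k$-star on $\mathcal P_\tau$ is longer than $(k-1)\theta\tau$. In particular, sites of different clusters are more than $\theta\tau\ge2\tau$ apart. Moreover,*
$$d(T)\le\sum_{a\text{ selected}}r_a+\theta\int_0^\infty(|\mathcal P_\tau|-1)\,d\tau .$$

**Proof.** A star violating the first claim would have been bought. A $k$-star bought at time $\tau$ lowers the number of clusters by $k-1$, so it accounts for $(k-1)\tau$ of the integral. ◀

## 4 Analysis

### Feasibility of the solution

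▶ **Lemma 9.** *The algorithm covers every client and opens no facility twice.*

**Proof.** Inequality (2) with $U=\emptyset$ gives $q_j^L\le0$ for all $j$. Hence $A_L=\emptyset$ by Observation 6. Once a ball is selected, later balls with the same center contain no uncovered client. ◀

The tree $T$ contains all open facilities, so the solution is feasible.

### Approximation Guarantee

One lemma controls both the radii and the tree.

▶ **Lemma 10.** *Fix a set $J\subseteq D$ and a deadline $\ell_j\in\{0,\dots,L\}$ for each $j\in J$. Call step $\ell$ a* hit *if $b_\ell$ is selected and contains some $j\in J$ with $\ell\le\ell_j$. Let $\Phi=0$ if there is a hit, and otherwise let*
$$\Phi=\max\{1/q_j^{\ell_j}: j\in J,\ j\in A_{\ell_j}\}.$$
*Then $\mathbb E[\Phi]\le1$.*

**Proof.** Define $\Phi_\ell$ in the same way, using the deadlines $\min\{\ell,\ell_j\}$. Then $\Phi_0\le1$ and $\Phi_L=\Phi$, and $\Phi_\ell$ depends only on the first $\ell$ steps. It suffices to show that this sequence is a supermartingale.

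Condition on the first $\ell-1$ steps. If one of them is a hit, then $\Phi_\ell=0$. Otherwise let $b=b_\ell$ and
$$J'=\{j\in J\cap A_{\ell-1}: j\in b,\ \ell\le\ell_j\}.$$
At step $\ell$ the range of the maximum can only shrink, and only the terms of $J'$ can change. So $\Phi_\ell\le\Phi_{\ell-1}$ if $J'=\emptyset$.

Suppose $J'\neq\emptyset$, and let $\beta$ be the probability of selecting $b$. Selecting $b$ is a hit and makes $\Phi_\ell=0$, which settles the case $\beta=1$. If $\beta<1$, the choice of the proxy gives $\beta\ge x_b/q_j^{\ell-1}$ for every $j\in J'$. Hence $q_j^\ell\ge(1-\beta)q_j^{\ell-1}$. The conditional expectation of $\Phi_\ell$ is therefore at most $(1-\beta)\cdot\Phi_{\ell-1}/(1-\beta)$. ◀

For $b=b_\ell$, let $W_b=\max\{1/q_j^{\ell-1}:j\in b,\ j\in A_{\ell-1}\}$.

▶ **Lemma 11.** *We have $\mathbb E[W_b]\le1$, and $b$ is selected with probability at most $x_b$.*

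**Proof.** Apply Lemma 10 to the clients of $b$, all with deadline $\ell-1$. A hit selects a ball $b'$ that shares a client with $b$ and has $r_{b'}\ge r_b$. Every client of $b$ is then within $r_{b'}+2r_b\le3r_{b'}$ of $i_{b'}$, so $W_b=0$. Thus $W_b=\Phi$ in every outcome. Given the earlier steps, $b$ is selected with probability at most $x_bW_b$. ◀

The expected cost of the radii is thus at most $3X$. We turn to the tree.

Let $\lambda(s)$ be the number of listed balls with radius greater than $s$, and put $q_j(s)=q_j^{\lambda(s)}$. The *moat* of a cluster $C\in\mathcal P_\tau$ is
$$U(C,\tau)=\{v\in V: d(v,\pi_a)\le\tau\text{ for some }a\in C\}.$$
Call $C$ *active* at time $\tau$ if $t\notin U(C,\tau)$ and $(2+\sigma)r_a<\tau$ for all $a\in C$. The moats at time $\tau$ are disjoint by Lemma 8, so at most one contains $t$. Therefore
$$\int_0^\infty(|\mathcal P_\tau|-1)\,d\tau\le(2+\sigma)\sum_{a\text{ selected}}r_a+\int_0^\infty\#\{\text{active clusters at }\tau\}\,d\tau .\tag{4}$$

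The balls of an active cluster $C$ have radii below $\tau$. All its proxies therefore lie in $A_{\lambda(\tau)}\subseteq A_{\lambda(\tau/\sigma)}$. Let the *leader* of $C$ be a proxy $j$ of $C$ with the largest $q_j(\tau/\sigma)$. This value is positive by Observation 6, and we give $C$ the *weight* $w(C,\tau)=1/q_j(\tau/\sigma)$.

A ball of radius at most $\tau$ that contains the leader $j$ has its center in the moat. So (2) gives $y(\delta(U(C,\tau)))\ge q_j(\tau)$, which rearranges to
$$1\le w(C,\tau)\,y(\delta(U(C,\tau)))+w(C,\tau)\sum_{b\ni j:\ \tau<r_b\le\tau/\sigma}x_b .\tag{5}$$
Sum the two terms on the right over the active clusters and integrate over $\tau$. Call the results $I_1$ and $I_2$. The last integral in (4) is at most $I_1+I_2$.

To bound $I_1$, we view each edge $e=uv$ as a segment of length $d_e$. For the point $p$ at position $s\in[0,d_e]$ and any $v'\in V$, let
$$d(p,v')=\min\{s+d(u,v'),\ d_e-s+d(v,v')\}.$$
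The triangle inequalities hold among $p$ and any two vertices.

Let $f(p)$ be the distance from $p$ to the nearest proxy of a selected ball. All nearest proxies are within $2f(p)$ of each other, so they belong to one cluster $C(p)\in\mathcal P_{f(p)}$. Define the *load* $\phi(p)$ to be $w(C(p),f(p))$ if $C(p)$ is active at time $f(p)$, and $0$ otherwise.

▶ **Lemma 12.** *Every point $p$ satisfies $\mathbb E[\phi(p)]\le1$.*

**Proof.** Apply Lemma 10 with $J=D$ and $\ell_j=\lambda(d(p,j)/\sigma)$. We show that $\phi(p)\le\Phi$ in every outcome.

Suppose $\phi(p)>0$. Let $\tau=f(p)$, and let $\pi_a$ be a nearest proxy. Its deadline is $\lambda(\tau/\sigma)$, and it is uncovered after that step. By the choice of the leader, $\phi(p)\le1/q_{\pi_a}(\tau/\sigma)$. It remains to rule out a hit.

A hit means that some selected ball $b$ contains a client $j$ with $d(p,j)<\sigma r_b$. Then
$$d(p,i_b)<(1+\sigma)r_b\qquad\text{and}\qquad\tau\le d(p,\pi_b)<(2+\sigma)r_b .$$
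Since $C(p)$ is active, the second inequality implies $b\notin C(p)$ and $r_a<r_b$. So $a$ was selected after $b$, and Observation 7 gives $r_b<d(\pi_a,i_b)/3$. Consequently,
$$d(\pi_a,i_b)\le\tau+(1+\sigma)r_b\le\tau+\frac{1+\sigma}{3}\,d(\pi_a,i_b).$$
By (3), this yields $d(\pi_a,i_b)\le3\tau/(2-\sigma)=\theta\tau$. Lemma 8 now puts $b$ in $C(p)$, a contradiction. ◀

▶ **Lemma 13.** $\mathbb E[I_1]\le Y$.

**Proof.** Suppose that $C$ is active at time $\tau$ and $e\in\delta(U(C,\tau))$. The distance to the proxies of $C$ is at most $\tau$ at one end of $e$ and exceeds $\tau$ at the other. It therefore equals $\tau$ at some point $p$ of $e$.

By Lemma 8, the proxies of the other clusters are farther than $\tau$ from $p$. Hence $f(p)=\tau$, $C(p)=C$ and $\phi(p)=w(C,\tau)$. Different clusters give different points, so the coefficient of $y_e$ in $I_1$ is at most
$$\int_0^\infty\sum_{p\in e:\ f(p)=\tau}\phi(p)\,d\tau=\int_e\phi(p)\,dp .$$
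The equality holds because $f$ is piecewise linear on $e$ with slopes $\pm1$. By Lemma 12, the right side has expectation at most $d_e$. ◀

▶ **Lemma 14.** $\theta\,\mathbb E[I_2]\le(\theta-2-1/h+H_h)\,Z$.

**Proof.** Fix $b=b_\ell$. It appears in (5) only at times $\tau\in[\sigma r_b,r_b)$, and then $\lambda(\tau/\sigma)<\ell\le\lambda(\tau)$. If $b$ contains the leader $j$ of an active cluster $C$ at such a time, then $j\in A_{\ell-1}$ and $q_j^{\ell-1}\le q_j(\tau/\sigma)$. Hence $w(C,\tau)\le W_b$.

Let $N_b(\tau)$ be the number of active clusters whose leader lies in $b$. If $N_b(\tau)\ge k\ge2$, there is a $k$-star at $i_b$ of length at most $kr_b$. Lemma 8 then gives $\theta\tau<(1+\frac1{k-1})r_b$. On the other hand, $\theta\tau\ge(1+\frac1h)r_b$ by (3). Adding up, over $k\ge1$, the time during which $N_b(\tau)\ge k$, we get
$$\theta\int_{\sigma r_b}^{r_b}N_b(\tau)\,d\tau\le\Big(\theta-1-\frac1h\Big)r_b+\sum_{k=2}^{h+1}\Big(\frac1{k-1}-\frac1h\Big)r_b=\Big(\theta-2-\frac1h+H_h\Big)r_b .$$
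Multiply by $x_bW_b$, sum over $b$, and apply Lemma 11. ◀

For low prices we use the single ball of [2], which we now compare with the LP.

▶ **Lemma 15.** *If $\mu=m_t$, then opening only $t$ costs at most $X+m_tY$.*

**Proof.** Let $j$ be a client farthest from $t$, and let $R=d(t,j)$. Integrate (2) for the sets $\{v:d(t,v)>s\}$ over $s\in[0,R)$. An edge $e$ is counted on an interval of length at most $d_e$. A ball $b\ni j$ has $d(t,i_b)\ge R-r_b$, so it is counted on an interval of length at most $r_b$. Thus $R\le Y+Z$, and $m_tZ\le X$. ◀

**Proof of Theorem 3.** Lemmas 8, 11, 13 and 14, together with (3) and (4), give
$$\mathbb E[d(T)]\le\theta Y+\Big(1+\theta(2+\sigma)+\theta-2-\frac1h+H_h\Big)Z=\theta Y+\kappa Z .$$
Adding $3X$ for the radii and using $Z\le X/\mu$ proves the first claim.

Now let $h=4$ and $\mu=m_t=m$. Then $\theta=2.125$ and $\kappa=203/24<8.5$. If $m\le3.4$, Lemma 15 suffices. Otherwise, average the bound of Lemma 15 and the first claim, giving the latter the weight $(m-3.4)/(m-2.125)$. The coefficient of $Y$ becomes $3.4$. The coefficient of $X$ is at most
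$$1+\frac{m-3.4}{m-2.125}\Big(2+\frac{8.5}{m}\Big)=3.4-\frac{0.4\,(m-8.5)^2}{m\,(m-2.125)}\le3.4 .$$
◀

## 5 Lower Bound Results

### The relaxation

Fix integers $N\ge3$ and $K\ge4$ and a rational $g\ge6$. The *necklace* has a *bead* for each $a\in\mathbb Z_N$. Bead $a$ has a facility $(a,k)$ for each $k\in[K]$ and a client $(a,P)$ for each two-element set $P\subseteq[K]$. All prices equal $m$. We use the shortest-path metric of the graph with

- a *short* edge of length $1$ between $(a,k)$ and $(a,P)$ whenever $k\notin P$, and
- a *long* edge of length $g$ between $(a,k)$ and $(a+1,k)$.

Write $|a-a'|$ for the distance in the cycle $\mathbb Z_N$. A path from $(a,k)$ to $(a',P)$ has at least $|a-a'|$ long edges and an odd number of short edges. If it has only one short edge, then $k\notin P$. Hence
$$d\big((a,k),(a',P)\big)\ge g|a-a'|+\begin{cases}1&\text{if }k\notin P,\\3&\text{if }k\in P.\end{cases}\tag{6}$$

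▶ **Lemma 16.** *For every root $t$ and every $\mu\le m$, $\mathrm{LP}(t,\mu)$ has a feasible solution with*
$$X=\frac{mNK}{K-2}\qquad\text{and}\qquad Y=\frac{gNK/2+2(K-1)}{K-2}.$$

**Proof.** Let $\xi=1/(K-2)$. Put $x_b=\xi$ on every ball of radius $1$ and $y_e=\xi/2$ on every long edge. Put $y_e=\xi$ on the edge from $t$ to each other facility of its bead; these edges have length $2$.

Client $(a,P)$ sends $\xi$ to each facility $(a,k)$ with $k\notin P$. Unless it is already in the bead of $t$, this flow travels there along the $k$-th cycle of long edges, half in each direction. It then moves to $t$. Different values of $k$ use different edges, so Observation 5(b) holds. ◀

▶ **Lemma 17.** $\mathsf{OPT}\ge3mN+(N-1)\min\{g,\ m(g-6)/2\}$.

**Proof.** Fix a solution. Say that an open facility $i=(a,k)$ *contributes*
$$\min\big\{3,\ \max\{0,\ \rho_i-g|a-a'|\}\big\}$$
to bead $a'$. Every bead receives at least $3$ in total. Otherwise no facility contributes $3$ to it, and at most two contribute $1$ or more. Choose $P$ to contain the indices $k$ of these facilities. By (6), the client $(a',P)$ is then uncovered.

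Write $\rho_i=\ell_ig+u_i$ with $\ell_i$ an integer and $0\le u_i<g$. If $\ell_i=0$, facility $i$ contributes at most $\rho_i$ in total. If $\ell_i\ge1$, it contributes at most
$$3(2\ell_i-1)+2\min\{3,u_i\}\le6\ell_i+u_i=\rho_i-(g-6)\ell_i .$$
With $\ell=\max_i\ell_i$, we conclude that $\sum_i\rho_i\ge3N+(g-6)\ell$.

Replace the edges of the tree by shortest paths. The beads visited form an arc of $\mathbb Z_N$, and every bead is within $\ell$ steps of this arc. So the arc has at least $N-2\ell$ beads. The total cost is therefore at least
$$3mN+\frac{m(g-6)}2\cdot2\ell+g\max\{0,\ N-1-2\ell\},\tag{7}$$
which implies the lemma. ◀

**Proof of Theorem 1.** As $N,K\to\infty$, the solution of Lemma 16 has $X/N\to m$ and $Y/N\to g/2$.

For $m>2$, take $g=2m\gamma\ge6m/(m-2)$. Then $m(g-6)/2\ge g$, so Lemma 17 gives $\mathsf{OPT}/N\ge3m+g-o(1)$. This proves the first claim. For $\gamma=3/(m-2)$ the resulting gap is $(3+2\gamma)/(1+\gamma)=3m/(m+1)$.

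For $1\le m\le2$, Lemma 17 gives $\mathsf{OPT}/N\ge mg/2-o(1)$. The gap is thus at least $mg/(2m+g)$, which tends to $m$ as $g\to\infty$. Lemma 15 shows that it is at most $m$. ◀

### The algorithm of An and Kao

We recall the algorithm of [2]. For each $t\in F$ it forms two solutions, and it returns the cheapest of them all. The first solution opens only $t$.

The second starts from an optimal solution of $\mathrm{LP}(t,\mu)$ and the bipartite incidence graph between the clients and the balls in its support. While some client is at least five edges away from all chosen balls, the algorithm chooses a largest support ball containing such a client. It opens the center of that ball with three times the radius. Finally it connects the open facilities.

Our instance makes the LP buy a small fraction of a ball that is almost as expensive as the fractional tree inside it. Let $\nu$ be a large integer, and put $n=\nu^3$, $k=\nu^2$ and $\eta=6k/n\le1$. A *wheel* consists of

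- a cycle of $2n$ unit edges whose vertices alternate between $n$ *terminals* and $n$ *links*;
- $k$ *hubs*, each joined to every terminal by an edge of length $2$;
- a *center* $o$, joined to every link and hub by an edge of length $2$, and to every terminal by an edge of length $2+\eta$.

Take two wheels, join their centers by a bridge of length $18$, and use the shortest-path metric. The centers are facilities of price $n/2$, and we take $\nu$ large enough that $n/2\ge\mu$. Every other vertex is both a client and a facility of price $10n$.

The ball $(o,2)$ costs $n$ and contains exactly the links and hubs of its wheel. The ball $(o,2+\eta)$ costs $n+3k$ and contains exactly the clients of its wheel. Every other ball of positive radius costs at least $10n$. In particular,
$$\mathsf{OPT}\le2(n+3k)+18.\tag{8}$$

▶ **Lemma 18.** *For large $\nu$, every root $t$ and every optimal solution of $\mathrm{LP}(t,\mu)$, the balls of positive radius in the support are exactly the two balls $(o,2)$.*

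**Proof.** We use Observation 5(b). Balls of radius zero are free, so we may give each of them value $1$. By replacing edges with shortest paths, we may also assume that $y$ is supported on edges of the graph.

Fix a terminal $v$ of a wheel. Let $y^\circ$ be $1/2$ on the cycle, $1/n$ on the hub–terminal edges, and $2$ on the edge $vo$. Its cost is at most $n+2k+6$. Under $y^\circ$:

- Each link can send one unit to $o$, by going both ways around the cycle to $v$.
- Each terminal can send $1+k/n$ units to $o$, by using the hubs as well.
- Each hub can send one unit to $o$, by sending $1/n$ to each terminal and then both ways around the cycle to $v$.

First, let $b$ be a ball of positive radius other than the balls $(o,2)$. There are capacities $y'$, cheaper than $b$, under which each client of $b$ can send one unit to $i_b$. For $b=(o,2+\eta)$, take $y'=y^\circ$. For any other $b$, take $y^\circ$ on both wheels and $1$ on the bridge. This gives every cut capacity at least $1$ and costs less than $10n$. If $x_b>0$, replacing $x_b$ by the additional capacities $x_by'$ keeps the solution feasible and lowers its cost. Hence $x_b=0$.

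Next, suppose that $x_{(o,2)}=0$ in one wheel. Each client of this wheel must then send its whole unit along edges, starting from itself. So every cut separating two of these clients has capacity at least $1$. In particular, every link and hub of the wheel has $y$-degree at least $1$. These vertices are pairwise nonadjacent. Edges at a link have length at least $1$, and edges at a hub have length $2$. Thus $y$ costs at least $n+2k$ on this wheel.

Let $q=n/(n+k)$. Replace $y$ on this wheel by $qy^\circ$, and set $x_{(o,2)}=1-q$. Add one unit of capacity along a shortest path from $o$ to $t$, at cost at most $21$.

Every client of this wheel can now send one unit to $o$, and from there to $t$. A flow path of a client of the other wheel can enter this wheel only at $o$, and can then follow the added path. The new solution is therefore feasible. The cost changes by at most
$$q(n+2k+6)+(1-q)n+21-(n+2k)\le27-\frac{2k^2}{n+k}.$$
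This is negative for large $\nu$, which contradicts optimality. ◀

**Proof of Theorem 2.** On the two wheels, every solution with a single facility costs at least $10n$. Consider the second solution for any root.

By Lemma 18, the two balls $(o,2)$ lie in different components of the incidence graph, and each is the unique largest ball of its component. Both are chosen and tripled, at a total cost of $6n$. Each terminal forms a separate component with its ball of radius zero. Hence all $2n$ terminals are opened as well.

Any tree connecting the open facilities can be turned into a tree of the graph without increasing its length. Root it at a center. The edge from a terminal to its parent has length at least $2$, unless the parent is a link. If a link has one terminal child, their two parent edges have total length at least $2$. If it has two, its own parent is the center, and the three parent edges have total length $4$. These sets of edges are disjoint, so the tree has length at least $4n$.

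The algorithm therefore pays at least $10n$. By (8), its ratio is at least $5-o(1)$.

Finally, suppose $\mu>5$. Take two points at distance $1$, each both a client and a facility. Give one a price $m<\mu$ and the other a price at least $\mu$. Opening both with radius zero costs $1$. Every solution formed by the algorithm opens only one of them and costs at least $m$. Letting $m\to\mu$ gives the lower bound $\mu$. For $\mu=(5+\sqrt{37})/2$, this equals the upper bound $\max\{\mu,5+3/\mu\}$ of [2, Theorem 11]. ◀

## References

1. Helmut Alt, Esther M. Arkin, Hervé Brönnimann, Jeff Erickson, Sándor P. Fekete, Christian Knauer, Jonathan Lenchner, Joseph S. B. Mitchell, and Kim Whittlesey. Minimum-cost coverage of point sets by disks. In *SoCG 2006*. arXiv:cs/0604008.
2. Hyung-Chan An and Mong-Jen Kao. On the connected minimum sum of radii problem. In *ISAAC 2024*, volume 322 of *LIPIcs*, pages 7:1–7:13, 2024.
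3. Moses Charikar and Rina Panigrahy. Clustering to minimize the sum of cluster diameters. In *STOC 2001*, pages 1–10, 2001.
4. Zachary Friggstad and Mahya Jamshidian. Improved polynomial-time approximations for clustering with minimum sum of radii or diameters. In *ESA 2022*, volume 244 of *LIPIcs*, pages 56:1–56:14, 2022.
5. Michel X. Goemans and David P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2):296–317, 1995.
6. Fabrizio Grandoni, Anupam Gupta, and Jatin Yadav. A PTAS for the minimum sum of radii problem. arXiv:2612.20647, 2026.
7. Sudipto Guha and Samir Khuller. Greedy strikes back: Improved facility location algorithms. *J. Algorithms*, 31(1):228–248, 1999.
8. Philip N. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 19(1):104–115, 1995.
9. V. J. Rayward-Smith. The computation of nearly minimal Steiner trees in graphs. *Int. J. Math. Educ. Sci. Technol.*, 14(1):15–23, 1983.
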